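# On Exact Linearity in Strong Jamming of Symmetric Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar source is sent with zero delay over an additive noise channel. A power-limited jammer observes the source, but not the key shared by the transmitter and the receiver. For Gaussian source and noise, a linear code with a random sign is known to be minimax in mean squared error. We show that under strong jamming this property is governed by the tails of the distributions rather than by their shapes. Let the source have any symmetric density, let both variances be finite, and let the source or the noise be bounded or log-concave. If the tail of the noise is eventually dominated by the tail of some multiple of the source, then the linear code is exactly minimax at every jamming power above a finite threshold. Otherwise it is minimax at no jamming power. Without boundedness or log-concavity, we obtain a necessary and a sufficient tail condition that differ only in an exponent. In the absence of channel noise, a single threshold on the jamming-to-signal ratio serves all symmetric unimodal densities. We construct an optimal jammer, but our thresholds are not explicit. Symmetry cannot be dropped: an exponential source gives a counterexample, which also shows that the matching condition of earlier work does not guarantee a linear saddle point.

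## I. Introduction

Zero-delay transmission against a jammer is one of the basic games linking communication and control. Its Gaussian version was solved in [1], [2]. The transmitter scales the source and applies a random sign, the receiver is linear, and the jammer adds Gaussian noise.

Akyol, Rose and Başar [3], [4] proposed that a general principle lies behind this solution. The cost of the linear code depends only on second moments, so the best a jammer can hope for is to make every nonlinear code useless. They sought such a jammer among noises independent of the source, and arrived at a matching condition on characteristic functions. Many pairs fail that condition, and for them only an approximation was proposed.

We ask for which sources and channels the principle actually holds, when the jammer may use its observation of the source. Our contributions are as follows.

- We prove that a sufficiently strong jammer forces exact linearity for every symmetric source density of finite variance, provided the noise satisfies a tail condition. The source may be multimodal or heavy-tailed. It may also be discrete, if no value of its magnitude has probability $1/2$ or more.
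- We prove a converse for the same sources. The two conditions coincide when the source or the noise is bounded or log-concave. On a Gaussian channel, the criterion is that the source tail is no lighter than some Gaussian tail.
- Without channel noise, we obtain one threshold for all symmetric unimodal densities.
- We show that matching is neither necessary nor sufficient for the linear code to be minimax.

The jammer splits the source into four-point pieces and gives each piece a nearly Gaussian noise for which the linear code is an exact critical point. A bifurcation argument shows that this critical point is a global optimum. Rare large values of the channel noise are hidden under the jamming signal used for rare large values of the source.

Section II defines the game and Section III reviews earlier results. Section IV proves three lemmas, from which the main theorem follows in Section V. Section VI gives consequences, Section VII examines the assumptions, and Section VIII lists what remains open.

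## II. Problem Definition

We write $\mathbb E$, $\mathbb P$ and $*$ for expectation, probability and convolution. The density of $\mathcal N(0,\tau^2)$ is $\varphi_\tau$, the characteristic function of $X$ is $\Phi_X$, and $\|\cdot\|$ is the supremum norm. The letter $C$ denotes a constant that may change from line to line.

The source $X$ and the channel noise $N$ have zero means and finite variances $\sigma_X^2>0$ and $\sigma_N^2\ge0$. A *code* is a random pair $(g,h)$ of Borel maps, selected by a shared key, with $\mathbb E\{g(X)^2\}\le P_T$. A *jammer* is a conditional law of $Z$ given $X$ with $\mathbb E\{Z^2\}\le P_A$. Both powers are positive. The key, $N$ and $(X,Z)$ are independent. With $W=Z+N$, the cost is
$$J=\mathbb E\{(X-h(g(X)+W))^2\}.$$
A code is *minimax* if it minimizes the supremum of $J$ over jammers. A code and a jammer form a *saddle point* if each is a best response to the other.

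Rescaling the source only rescales the cost, so we take $\sigma_X^2=P_T$. Put
$$c=\frac{P_T}{P_T+P_A+\sigma_N^2},\qquad \epsilon=\sqrt c,\qquad \beta=\frac{1-c}{c}.$$
Strong jamming means that $c$ is small.

Let $\gamma$ be a uniform random sign taken from the key. Against every jammer, the pair $g(x)=s\gamma x$, $h(u)=c\gamma u$ has cost
$$(1-cs)^2P_T+c^2\mathbb E\{W^2\}\le\big[(1-cs)^2+c(1-c)\big]P_T. \tag{1}$$
The case $s=1$ is *the linear code*. Its worst-case cost is
$$D_L=(1-c)\sigma_X^2=\frac{\sigma_X^2(P_A+\sigma_N^2)}{P_T+P_A+\sigma_N^2}.$$

## III. Prior Work

### A. Estimation Problem

For independent noise, linearity of the optimal decoder has the following characterization, which we state in differential form.

**Theorem 1 ([5]).** *Let $W$ have finite variance and be independent of $X$. Then $\mathbb E\{X\mid X+W\}=c(X+W)$ if and only if $\beta\Phi_X'\Phi_W=\Phi_X\Phi_W'$.*

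Near the origin this reads $\Phi_W=\Phi_X^\beta$, which is the matching condition.

### B. Communication Problem

Optimality of uncoded transmission is usually proved by comparing the rate-distortion function with the capacity [6]. For a non-Gaussian source and independent noise, the resulting bound lies strictly below $D_L$. It was stated in [7] that matching nevertheless makes the linear encoder and decoder jointly optimal. We do not use that statement. We do use the observation in [7] that the optimal Lagrangian cost can only decrease under conditioning.

### C. Jamming Problem

**Theorem 2 ([1], [2]).** *If $X$ and $N$ are Gaussian, then the linear code and an independent jammer $Z\sim\mathcal N(0,P_A)$ form a saddle point.*

The closest work to ours is [3], [4], which builds on [7] and proposes the independent jammer with $\Phi_Z=\Phi_X^\beta/\Phi_N$ whenever it exists. Correlated jamming of discrete source-channel systems is studied in [8], and minimax theorems for growing blocklength are proved in [9]. Global optimality of linear strategies in a related Gaussian problem, Witsenhausen's counterexample, is studied in [10].

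## IV. Three Lemmas on Forcing Linearity

### A. A Criterion

Let $\pi$ be a finite signed measure on pairs $(x,w)$, with finite second moments. We call $\pi$ *balanced* if
$$\int\big(x-c(x+w)\big)\,\psi(x+w)\,d\pi=0$$
for all bounded Borel $\psi$. For a probability law, this says that the best decoder for $g(x)=x$ is $h(u)=cu$.

We call a nonnegative $\pi$ *rigid* if, for all Borel $g$ and $h$,
$$\int\Big[\big(x-h(g(x)+w)\big)^2+c(1-c)g(x)^2\Big]d\pi\ \ge\ (1-c^2)\int x^2d\pi. \tag{2}$$
Both properties are preserved by positive mixtures and by dilations $(x,w)\mapsto(ax,aw)$. Rigidity is also preserved by $x\mapsto-x$ and by $w\mapsto-w$.

**Lemma 1.** *The following are equivalent.*

*(i) The linear code is minimax.*

*(ii) Some jammer makes the law of $(X,W)$ rigid.*

*(iii) The linear code and some jammer form a saddle point.*

*Proof.* Assume (ii). Averaging (2) over the key gives $J\ge(1-c^2)P_T-c(1-c)P_T=D_L$ for every code. Together with (1), this gives (iii). Clearly (iii) implies (i).

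Assume (i). Let $\mathcal C$ be the set of finite mixtures of bounded continuous pairs $(g,h)$, with no power constraint, and put
$$\mathcal L=J+c(1-c)\big(\mathbb E\{g^2\}-P_T\big).$$
Use a member of $\mathcal C$ with small probability $\eta$. Otherwise use the pair in (1), with $s>0$ chosen so that $\eta\mathbb E\{g^2\}+(1-\eta)s^2P_T=P_T$. By (i),
$$D_L\le\eta\sup_ZJ+(1-\eta)\big[(1-cs)^2+c(1-c)\big]P_T.$$
Differentiating at $\eta=0$ gives $\sup_Z\mathcal L\ge D_L$.

The admissible laws of $(X,Z)$ form a convex, weakly compact set. The function $\mathcal L$ is affine in each player's strategy. It is continuous on this set because the law of $X$ is fixed. The minimax theorem [11] therefore gives one jammer with $\mathcal L\ge D_L$ on all of $\mathcal C$. This is (2) for bounded continuous pairs.

For a Borel pair with finite $\mathcal L$, first approximate $h$ in $L^2$ of the output law by a bounded Lipschitz function. Then approximate $g$ in $L^2$ of the source law by a bounded continuous function. This proves (ii). ∎

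We record two identities for measures $\pi$ that are invariant under $w\mapsto-w$. If $\pi$ is balanced, then truncations of $\psi(u)=u$ give
$$\int w^2d\pi=\beta\int x^2d\pi. \tag{3}$$
If $g(x)=x+\phi(x)$, $v=g(x)+w$ and $h(v)=cv+\psi(v)$, with $\phi$ and $\psi$ bounded, then the left side of (2) equals
$$\int\Big[(1-c)x^2+c^2w^2+c\phi(x)^2+\psi(v)^2-2(x-cv)\psi(v)\Big]d\pi. \tag{4}$$

**Remark 1.** Suppose that the linear code is minimax. Take the rigid law of Lemma 1 and multiply $W$ by an independent random sign. The new law is rigid, and $\mathbb E\{W^2\}\le\beta P_T$. Insert (4) in (2) and optimize over multiples of $\psi$. With $V=X+\phi(X)+W$, we obtain
$$\big(\mathbb E\{(X-cV)\psi(V)\}\big)^2\le c\,\mathbb E\{\phi(X)^2\}\,\mathbb E\{\psi(V)^2\}. \tag{5}$$
The choice $\phi=0$ shows that this law is balanced. If $X$ is symmetric, we may also multiply $X$ by another independent sign, and the same conclusions hold.

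### B. Balance Implies Rigidity Near Gaussian Noise

For a function $f$, put $\tilde f(v)=\epsilon^{-1}f(v/\epsilon)$. Let $\mathcal F(B)$ be the convex set of even functions $F\in C^6(\mathbb R)$ such that
$$0\le F(v)\le Be^{-|v|},\qquad\|F^{(6)}\|\le B,\qquad F(v')\le BF(v)\ \text{ for } v'\ge v\ge1.$$

**Lemma 2.** *For every $B$ there is $\eta>0$ with the following property. Let $c\le\eta$, and let $r_1,\dots,r_4\in[0,1]$ satisfy $\tau^2:=\frac14\sum r_k^2\ge\frac12$. Let*
$$\pi=\sum_{k=1}^4\tfrac12(\delta_{r_k}+\delta_{-r_k})(dx)\,f_k(w)\,dw,$$
*where $\tilde f_k\in\mathcal F(B)$ and $\|\tilde f_k-\frac14\varphi_\tau\|\le\eta$. If $\pi$ is balanced, then it is rigid.*

*Proof.* List the points $\pm r_k$ as a vector $\mathbf x=(x_1,\dots,x_8)$. Let $F_i$ be the corresponding function $\tilde f_k/2$, and put $m_i=\int F_i$. We let the encoder choose a value $y_i/\epsilon$ for each label $i$, even if some points coincide. After minimization over $h$, the left side of (2) is $\int x^2d\pi+\Psi(y)$, where
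$$\Psi(y)=(1-c)\sum_im_iy_i^2-G(y),\qquad G(y)=\int\frac{\big(\sum_ix_iF_i(v-y_i)\big)^2}{\sum_iF_i(v-y_i)}\,dv$$
and $0/0=0$. The function $\Psi$ is even, because each $F_i$ is even. Using the decoder $cu$ in (4), together with (3), gives
$$\Psi(y)\le-c^2\int x^2d\pi+\sum_im_i(y_i-\epsilon x_i)^2. \tag{6}$$
By balance, equality holds at $y=\epsilon\mathbf x$. It thus suffices to show that $\epsilon\mathbf x$ minimizes $\Psi$.

*Regularity.* On any half-line, the Landau–Kolmogorov inequality [12] states that $\|F^{(k)}\|\le C\|F\|^{1-k/6}\|F^{(6)}\|^{k/6}$ for $k\le5$. Applying it on $[|v|,\infty)$ gives
$$|F_i^{(k)}(v)|\le CF_i(v)^{1-k/6}$$
for $|v|\ge1$. The same bound holds for $|v|\le1$, where $F_i$ is bounded below once $\eta$ is small.

Write $\Sigma$ for the denominator in $G$, and replace it by $\Sigma+\lambda$ with $\lambda>0$. As a function of the eight values $F_i(v-y_i)$, the integrand has partial derivatives of order $k\ge1$ bounded by $C(\Sigma+\lambda)^{1-k}$. By the chain rule, its $y$-derivatives of order $m\le5$ are bounded by $C\Sigma^{1-m/6}$. The integrals of these bounds are uniformly bounded. Letting $\lambda\to0$ and using the Arzelà–Ascoli theorem, we find that $G\in C^4$ and that its derivatives up to order four are uniformly bounded and uniformly Lipschitz. In particular, (6) shows that $\epsilon\mathbf x$ is a critical point of $\Psi$.

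*The Gaussian limit.* Suppose that the lemma fails along a sequence with $\eta\to0$. Along a subsequence, $\mathbf x\to\mathbf x^0$, and we now write $\tau$ for the limiting value. Dominated convergence and the bounds above give $\Psi\to\Psi_0$ in $C^4$ on compact sets, where
$$\Psi_0(y)=|y|^2-\mathbb E\big\{(\mathbb E\{X_0\mid V_0\})^2\big\}.$$
Here $(X_0,Y_0)=(x_i^0,y_i)$ with $i$ uniform, $|y|^2=\mathbb E\{Y_0^2\}$, and $V_0$ is $Y_0$ plus independent $\mathcal N(0,\tau^2)$ noise.

The variable $X_0$ is symmetric, and
$$\mathbb E\{X_0^{2k}\}\le\tau^2\le2^{k-1}\tau^{2k}\le(2k-1)!!\,\tau^{2k}.$$
Hence $\mathbb E\{e^{sX_0}\}\le e^{s^2\tau^2/2}$. As in [13], the variational formula for relative entropy then gives $(\int x\,dQ)^2\le2\tau^2D(Q\,\|\,P_{X_0})$ for every law $Q$. Apply this to the posterior given $V_0$, and bound $I(X_0;V_0)$ by the Gaussian capacity. The result is
$$\Psi_0(y)\ge|y|^2-\tau^2\log(1+|y|^2/\tau^2). \tag{7}$$
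So $\Psi_0$ is positive away from the origin and grows at least quartically near it.

Write $y=s\mathbf x^0+z$ with $z\perp\mathbf x^0$. The first-order term of $\mathbb E\{X_0\varphi_\tau(v-Y_0)\}$ is $-\mathbb E\{X_0Y_0\}\varphi_\tau'(v)$. The quadratic Taylor polynomial of $\Psi_0$ is therefore
$$|y|^2-(\mathbb E\{X_0Y_0\})^2/\tau^2=|z|^2. \tag{8}$$

*Reduction to one variable.* We use the Lyapunov–Schmidt reduction familiar from the pitchfork bifurcation [14]. By (8), there is a box $|s|\le s_0$, $|z|\le z_0$ on which $\Psi_0$ is uniformly convex in $z$, with an interior minimizer for each $s$. The same holds for $\Psi$ late in the sequence. By the implicit function theorem, its minimizer $z(s)$ is $C^3$ and converges in $C^3$ to that of $\Psi_0$. It is odd by uniqueness.

Put $H(s)=\Psi(s\mathbf x^0+z(s))$, and define $H_0$ likewise. These functions are even. Since $H'$ equals $\partial_s\Psi$ evaluated at $(s,z(s))$, we have $H\to H_0$ in $C^4$. By (8), $H_0''(0)=0$, and then (7) gives $H_0^{(4)}(0)>0$. After shrinking $s_0$, we have $H^{(4)}>0$ on $[-s_0,s_0]$ late in the sequence. Since $H'''(0)=0$, the function $H'$ is strictly convex on $[0,s_0]$. Also $H'(0)=0$.

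The nonzero critical point $\epsilon\mathbf x$ eventually lies in the box. It therefore equals $s_1\mathbf x^0+z(s_1)$ for some $s_1\ne0$ with $H'(s_1)=0$. Strict convexity makes $H'$ negative on $(0,|s_1|)$ and positive on $(|s_1|,s_0]$. Hence $\epsilon\mathbf x$ minimizes $\Psi$ on the box, and the minimum is negative by (6).

Outside the box, $\Psi$ is eventually positive. On bounded sets this follows from (7) and uniform convergence, and for large $y$ it follows from $G\le\sum m_i$. Thus $\epsilon\mathbf x$ is a global minimizer, a contradiction. ∎

### C. Balanced Noise for a Four-Point Source

For $r\ge0$, let $S_r$ and $A_r$ denote convolution with the uniform laws on $\{-r,r\}$ and on $[-r,r]$, respectively. For a symmetric nonnegative measure or density $f$ with finite second moment, put
$$f^\circ(u)=\int_{(u,\infty)}s\,f(ds).$$
This is the unnormalized zero-bias transform [15]. It is nonnegative, even almost everywhere, and nonincreasing on $[0,\infty)$. Its integral is the second moment of $f$, and
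$$(f*k)^\circ=f^\circ*k+f*k^\circ. \tag{9}$$

Fix $\rho<1$ and $a_0>0$. For $a\ge a_0$, $0\le b\le\rho a$, $n\ge0$ and $j\in\{1,2\}$, we construct a signed measure $\pi^j_{a,b,n}$ carried by $x\in\{\pm a,\pm b\}$. The parameter $n$ will account for the channel noise. The measures with $j=1$ will describe the total noise, and those with $j=2$ will be used to generate the jamming signal.

In the rest of this section we measure $x,w,b,n$ and $N$ in units of $a$. Thus $a=1$, $b\le\rho$, and $\sigma_N$ lies in a bounded range. Constants depend only on $\rho$ and this range, and $o(1)$ means uniform convergence as $c\to0$.

Let $d$ be the average of the uniform densities on $[-1-b,1+b]$ and $[-1+b,1-b]$. Comparing the two step-function kernels gives
$$A_1S_bf-b^2A_bS_1f=(1-b^2)\,d*f. \tag{10}$$
Fix an even $C^\infty$ probability density $\kappa$ supported in $[-1,1]$. Put $\tau^2=(1+b^2)/2$ and $\ell=(b+\tau)/2$. For $t$ near $\tau$, define a probability density $q$ by
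$$q(u)\propto\exp\Big(-\int_0^u\theta\Big)\,\mathbf 1\{c|u|\le\ell\},\qquad\theta(u)=\frac1t\operatorname{artanh}\frac{cu}t.$$
We have $\tilde q(v)\le Ce^{-v^2/2}$ and $\tilde q=\varphi_t+o(1)$. The variance of $q$ increases continuously with $t$, and $c\operatorname{Var}q=t^2+o(1)$. So for small $c$ there is a unique $t=\tau+o(1)$ with
$$c\big(\operatorname{Var}q+2\operatorname{Var}d+\operatorname{Var}\kappa+4\sigma_N^2\big)=\tau^2. \tag{11}$$
We fix this $t$. Then $b<\ell<t<1$, with all three gaps bounded below, and
$$\tilde q=\varphi_\tau+o(1),\qquad c\,\widetilde{q^\circ}=(\tilde q)^\circ=\tau^2\varphi_\tau+o(1). \tag{12}$$

Now put
$$\xi=S_n(d*\kappa),\qquad\zeta=S_n(2d^\circ*\kappa+d*\kappa^\circ)+jn^2A_n(d*\kappa),$$
$$k=\xi*q,\qquad k^\dagger=\xi*q^\circ+\zeta*q,$$
$$f_1=\frac{cS_bk^\dagger-b^2A_bk}{1-b^2},\qquad f_b=\frac{A_1k-cS_1k^\dagger}{1-b^2}, \tag{13}$$
and define
$$\pi^j_{1,b,n}=\sum_{r\in\{1,b\}}\tfrac12(\delta_r+\delta_{-r})(dx)\,f_r(w)\,dw.$$
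Finally, with independent copies $N_i$ of $N$, let
$$M_1=N_1-N_2+N_3-N_4,\qquad M_2=N_1-N_2.$$

**Lemma 3.** *There are $B$ and $\delta_0>0$ such that the following hold for all small $c$ and for $r\in\{1,b\}$.*

*(a) The measure $\pi^1_{1,b,n}$ is balanced.*

*(b) The measure $\mathbb E\,\pi^j_{1,b,|M_j|}$ gives mass $1/2$ to each of $|x|=1$ and $|x|=b$. The measure for $j=1$ is obtained from the one for $j=2$ by convolving in $w$ with the law of $M_2$.*

*(c) The function $f_r$ vanishes for $|w|>1/c+n$, and $\|\tilde f_r\|+\|\tilde f_r^{(6)}\|\le B(1+cn^2)$.*

*(d) If $\epsilon n\le\delta_0$, then $\tilde f_r\in\mathcal F(B)$ and $\|\tilde f_r-\frac12\varphi_\tau\|\le B\epsilon n+o(1)$.*

*Proof.* (a) The density of $x+w$ is $p=S_1f_1+S_bf_b$. The same density weighted by $x$ is $-(A_1f_1+b^2A_bf_b)'$. Since $up(u)=-(p^\circ)'(u)$, it suffices to show that
$$A_1f_1+b^2A_bf_b=cp^\circ.$$
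By (10) and (13), $p=d*k$, and the left side equals $c\,d*k^\dagger$. The transform of the uniform law on $\{-n,n\}$ is $n^2$ times the uniform density on $[-n,n]$. Hence (9) gives $(d*k)^\circ=d*k^\dagger$ when $j=1$.

(b) We have $\int k=1$ and $j\mathbb E\{M_j^2\}=4\sigma_N^2$. By (11), $c\,\mathbb E\int k^\dagger=\tau^2$, and (13) gives the two masses.

Let $\nu$ be the law of $M_2$. Averaging $S_n$ and $2n^2A_n$ over $n=|M_2|$ gives convolution with $\nu$ and $2\nu^\circ$. Averaging $S_n$ and $n^2A_n$ over $n=|M_1|$ gives convolution with $\nu*\nu$ and $(\nu*\nu)^\circ=2\nu*\nu^\circ$. This proves the second claim.

(c) The functions $\xi$ and $\zeta$ are supported in $[-n-3,n+3]$, and $\ell/c+4\le1/c$ for small $c$. This gives the support.

Write $q=q_0+q_1$ with $q_0(u)=q(u)\chi(cu/\ell)$. Here $\chi$ is a fixed smooth even cutoff, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. The derivatives of $\tilde q_0$ up to order six are bounded by a fixed polynomial times $e^{-v^2/2}$. Those of $(\tilde q_0)^\circ$ are therefore bounded too. In (13), these functions are convolved with measures of total mass $O(1+cn^2)$.

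The functions $q_1$ and $q_1^\circ$ are $O(e^{-1/(Cc)})$. Every term of (13) contains a convolution with $\kappa$ or $\kappa^\circ$. For the terms involving $q_1$ we put the derivatives on that factor. Rescaling costs at most $\epsilon^{-7}$, which the exponential absorbs. This proves (c).

(d) The main point is positivity up to the edge of the support. We claim that, for a fixed small $\delta_1>0$,
$$A_1q\ge(1+\delta_1)\,cS_1q^\circ,\qquad b^2A_bq\le(1-\delta_1)\,cS_bq^\circ. \tag{14}$$
For $r>0$ and $c'>0$, the function $r^2A_rq-c'S_rq^\circ$ is even, Lipschitz and compactly supported. Its derivative is almost everywhere
$$\tfrac12\big[(r+c'r+c'u)\,q(u+r)-(r+c'r-c'u)\,q(u-r)\big]. \tag{15}$$
It suffices to determine the sign of (15) for $u\ge0$. When all four factors are positive, this is the sign of
$$2\operatorname{artanh}\frac{c'u}{r(1+c')}-\int_{u-r}^{u+r}\theta.$$

First let $r=1$ and $c'=(1+\delta_1)c$, where $(1+\delta_1)t\le1$. If $q(u-1)=0$, then (15) vanishes. Otherwise $cu\le\ell+c<t$, so $c'u<1$. If $q(u+1)=0$, then (15) is negative. In the remaining case, we use that $\theta$ is an odd power series with nonnegative coefficients:
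$$\int_{u-1}^{u+1}\theta\ge2\theta(u)\ge2\operatorname{artanh}\frac{cu}t\ge2\operatorname{artanh}\frac{c'u}{1+c'}.$$
So (15) is nonpositive, which proves the first inequality in (14).

The second inequality is trivial for $b=0$. Let $r=b>0$ and $c'=(1-\delta_1)c$. If $c'u\ge b(1+c')$, then (15) is nonnegative. Otherwise $c(u+b)<\ell$, provided $\delta_1$ and $c$ are small. In this range $\int_{u-b}^{u+b}\theta-2b\theta(u)$ vanishes at $u=0$ and has derivative $O(c^3b^3)$, while $\theta(u)\ge cu$. Hence
$$\int_{u-b}^{u+b}\theta\le2b(1+Cc^2)\theta(u)\le2\operatorname{artanh}\frac{cu}t\le2\operatorname{artanh}\frac{c'u}{b(1+c')},$$
where the last two steps use the gap between $b$ and $t$. So (15) is nonnegative, and (14) is proved.

Next we bound the terms containing $\zeta$. Take $\delta_0\le\frac12$, so that $n+4\le1/\epsilon$ for small $c$. Put $T(u)=\int_u^\infty q$. We have $0\le\zeta\le2\xi^\circ$ and $\xi^\circ(u)\le(n+3)\int_u^\infty\xi$. Therefore $\zeta*q\le2(n+3)\,\xi*T$.

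For $u\ge1/\epsilon$ we have $T(u)\le\epsilon q^\circ(u)$. For $|u|\le1/\epsilon$ we have
$$T(u)\le1\le CT(1/\epsilon)\le C\epsilon q^\circ(1/\epsilon)\le C\epsilon q^\circ(u).$$
It follows, first for $w\ge0$ and then by evenness for all $w$, that
$$0\le S_r(\zeta*q)\le C\epsilon(n+3)\,S_r(\xi*q^\circ). \tag{16}$$
Choose $\delta_0$ so that this coefficient is at most $\delta_1/2$ for small $c$. Then (13), (14) and (16) give
$$f_1\asymp cS_b(\xi*q^\circ),\qquad f_b\asymp A_1(\xi*q),$$
where $\asymp$ means pointwise comparison with positive constants.

The right sides are averages of translates of $cq^\circ$ or $q$ by at most $1/\epsilon$. After rescaling, they are nonnegative, at most $Ce^{-|v|}$, and nonincreasing for $v\ge1$. With (c), and after enlarging $B$, this gives $\tilde f_r\in\mathcal F(B)$.

The rescaled translations are in fact at most $\epsilon(n+4)$. The approximation in (d) now follows from (12), (16) and $\tau^2-b^2=1-\tau^2=(1-b^2)/2$. ∎

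## V. Main Result

**Assumption.** In this section and the next, $X$ is symmetric and $\mathbb P(|X|=r)<1/2$ for every $r\ge0$. Every symmetric density qualifies.

For $p>0$, we say that condition $\mathrm T(p)$ holds if there is $K>0$ such that
$$\mathbb P(|N|>Kt)\le\mathbb P(|X|>t)^p\qquad\text{for all large }t.$$
This condition is unaffected by rescaling $X$ or $N$.

A random variable $V$ has *regular tails* if, for some $L\ge1$, we have $\mathbb P(|V|>Lt)\le\mathbb P(|V|>t)^2$ for all large $t$. Bounded variables have regular tails. So do log-concave variables, by Borell's lemma [16], and variables for which $-\log\mathbb P(|V|>t)$ is of exact order $t^k$ for some $k>0$.

**Theorem 3.** *Let $X$ satisfy the Assumption, let $N$ be any zero-mean noise of finite variance, and fix $P_T$.*

*(a) If $\mathrm T(7)$ holds, then there is $P_0<\infty$ such that, for every $P_A\ge P_0$, the linear code and a source-dependent jammer form a saddle point. The value of the game is*
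$$\frac{\sigma_X^2(P_A+\sigma_N^2)}{P_T+P_A+\sigma_N^2}.$$

*(b) If the linear code is minimax for some $P_A$, then $\mathrm T(p)$ holds for every $p<1$.*

*(c) Suppose that $X$ or $N$ has regular tails. If $\mathrm T(1)$ holds, then the conclusion of (a) holds. If $\mathrm T(1)$ fails, then the linear code is minimax for no $P_A$.*

*Proof of (a).* We mix the measures of Lemma 3. Those with large $n$ may have negative parts, so we reserve some mass at larger scales to absorb them.

*Step 1: constants.* Let $\mu$ be the law of $|X|$. Choose $\theta_0<1/2$ positive and larger than the mass of every atom of $\mu$. All sufficiently short intervals, and all sufficiently remote ones, have mass at most $\theta_0$. So there are $a_0>0$ and $\rho\in(0,1)$ with
$$\mu([0,a_0])\le\theta_0,\qquad\mu([\rho r,r])\le\theta_0\quad\text{for all }r>0. \tag{17}$$
Take $B$ and $\delta_0$ from Lemma 3. Take $\eta$ from Lemma 2 with the constant $2B$. Fix $\delta\in(0,\delta_0]$ with $B\delta\le\eta/2$.

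Define the upper quantiles
$$R(u)=\inf\{t\ge0:\mathbb P(|X|>t)\le u\},\qquad n_j(s)=\inf\{t\ge0:\mathbb P(|M_j|>t)\le s\}.$$
Chebyshev's inequality gives $R(u)\le\sigma_Xu^{-1/2}$. After enlarging $K$, we have
$$n_j(4u^7)\le KR(u)\qquad\text{for all small }u,\quad j=1,2. \tag{18}$$
For unbounded $X$, this follows from $\mathrm T(7)$ and a union bound. For bounded $X$, it holds because $\mathrm T(7)$ forces $N$ to be bounded.

Choose $u_c>0$ tending to $0$ with $c$, slowly enough that $n_j(4u_c^7)\le\delta a_0/\epsilon$ for both $j$. Put
$$\lambda(u)=\epsilon KR(u)/\delta.$$
From now on $c$ is sufficiently small.

*Step 2: pairing the magnitudes.* For a measure $\Lambda$ on pairs $(a,b)$, write $[\Lambda]$ for the average of its two marginals. Let $\Lambda_1$ be the image of
$$\mathbf 1\{0<u<u_c,\ r<\lambda(u)\}\,u\,du\,\mu(dr)$$
under $(u,r)\mapsto(R(u),r)$. Its pairs satisfy $a\ge a_0$ and $b/a\le\epsilon K/\delta\le\rho$. Since $R$ maps Lebesgue measure on $(0,1)$ to $\mu$, we have $[\Lambda_1]\le u_c\mu$.

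The remainder $\mu-[\Lambda_1]$ is thus nonnegative, with mass $m\ge1-u_c$. Let $Q$ be its increasing quantile function on $(0,m)$. Let $\Lambda_2$ be the image of $2\,ds$ on $(0,m/2)$ under $s\mapsto(Q(s+m/2),Q(s))$. Each of its pairs has $\mu([b,a])\ge m/2>\theta_0$. By (17), $a\ge a_0$ and $b\le\rho a$.

So $\Lambda=\Lambda_1+\Lambda_2$ is a probability measure with $[\Lambda]=\mu$, and Lemma 3 applies to all its pairs. Define
$$\Pi^j=\int\!\!\int_0^1\pi^j_{a,b,n_j(s)}\,ds\,\Lambda(da,db). \tag{19}$$
The integrand has total variation $O(1+n^2)$ and is carried by $|x|\le a$, $|w|\le a/c+n$. Condition $\mathrm T(7)$ and Chebyshev's inequality give $\mathbb E\{N^4\}<\infty$. Hence (19) converges absolutely, together with its second moments. By Lemma 3, both $\Pi^j$ have the law of $X$ as first marginal, and $\Pi^1$ is balanced.

*Step 3: both measures are nonnegative, and $\Pi^1$ is rigid.* Call a triple $(a,b,s)$ *bad* if $s=4u^7$ with $u<u_c$ and $a<\lambda(u)$. Call it *good* otherwise.

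For a good triple, (18) and the choice of $u_c$ give $\epsilon n_j(s)/a\le\delta$. By Lemma 3(d), its measure is nonnegative. For $j=1$ it is rigid, by Lemma 2 with the magnitudes $1,1,b/a,b/a$.

To treat the bad triples, put
$$\bar\pi^j_{a,b}=2\int_{1/2}^1\pi^j_{a,b,n_j(s)}\,ds.$$
This is an average over good triples. The part of (19) that comes from $\Lambda_1$ and $s>1/2$ is
$$\int_0^{u_c}\frac u2\int_{r<\lambda(u)}\bar\pi^j_{R(u),r}\,\mu(dr)\,du.$$
Since $b<a$ and $[\Lambda]=\mu$, we have
$$\big[\mathbf 1\{a<\lambda(u)\}\Lambda\big]\le\mathbf 1\{r<\lambda(u)\}\mu.$$
We may therefore take the portion described by the left side and combine it with the bad triples. As $ds=28u^6du$, the combination is a mixture of the measures
$$\varpi^j=\tfrac12\bar\pi^j_{R(u),a}+\tfrac12\bar\pi^j_{R(u),b}+56u^5\,\pi^j_{a,b,n_j(4u^7)}, \tag{20}$$
with weight $\frac u2\,du\,\Lambda(da,db)$ on $\{u<u_c,\ a<\lambda(u)\}$. What is left of (19) is a positive mixture over good triples.

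Write $R=R(u)$ and $n=n_j(4u^7)\le KR$, and measure (20) in units of $R$. Its magnitudes are $1,1,a/R,b/R$, and the last two are $o(1)$. The quantiles $n_j(s)$ are bounded for $s>1/2$. So, by Lemma 3(d), the four rescaled densities of the first two terms lie in $\mathcal F(B)$ and equal $\frac14\varphi_{1/\sqrt2}+o(1)$.

The third term changes only the densities attached to $a/R$ and $b/R$. By Lemma 3(c), in the variable $v=\epsilon w/R$ these changes are supported in
$$|v|\le\frac{a}{\epsilon R}+\frac{\epsilon n}R\le\frac{2K}\delta.$$
They and their sixth derivatives are bounded by
$$56u^5\,B\,(R/a)^7(1+cn^2/a^2)\le Cu^5R^9\le Cu_c^{1/2}=o(1).$$
On the fixed interval $|v|\le2K/\delta$, the unperturbed densities are bounded below. The third term therefore multiplies them by $1+o(1)$.

Consequently, all four rescaled densities of $\varpi^j$ lie in $\mathcal F(2B)$ and are within $\eta$ of the Gaussian required in Lemma 2. In particular $\varpi^j\ge0$. Each term of $\varpi^1$ is balanced, so Lemma 2 shows that $\varpi^1$ is rigid. These estimates are uniform in $(a,b,u)$. Thus $\Pi^2\ge0$, and $\Pi^1$ is a positive mixture of rigid measures.

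*Step 4: the jammer.* Given $X$, the jammer draws $Z_0$ so that $(X,Z_0)$ has law $\Pi^2$. It sends $Z=Z_0-N'$, where $N'$ is a private independent copy of $N$. By Lemma 3(b), $(X,Z+N)$ has law $\Pi^1$. By (3), $\mathbb E\{Z^2\}+\sigma_N^2=\beta P_T$, which means $\mathbb E\{Z^2\}=P_A$. The jammer is admissible, and Lemma 1 completes the proof. ∎

*Proof of (b).* Take the law of Remark 1, invariant under both sign changes, and put $U=X+W$. Fix $t>0$ and set
$$I=[t,2t],\qquad E=\{|X|>ct/2\},\qquad\alpha=\mathbb P(U\in I,\ E^c).$$
Then $m:=\mathbb E\{cU-X;\ U\in I,\ E^c\}\ge ct\alpha/2$. Balance gives $\mathbb E\{cU-X;\ U\in I,\ E\}=-m$. Symmetry then gives $\mathbb E\{cU-X;\ U\in-I,\ E\}=m$.

Let the encoder shift the large source values by $3t$, so that $\phi(X)=3t\,\mathbf 1_E$ and $V=U+\phi(X)$. On $E$, we have $V\in I$ exactly when $U\in-I$. Hence
$$\mathbb E\{cV-X;\ V\in I\}\ge2m\ge ct\alpha.$$
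Inequality (5) with $\psi=\mathbf 1_I$ gives
$$c^2t^2\alpha^2\le9ct^2\,\mathbb P(E)\big(\alpha+\mathbb P(E)\big).$$
So $\alpha\le10\,\mathbb P(E)/c$, and therefore
$$\mathbb P(t\le|U|\le2t)\le\frac{22}c\,\mathbb P(|X|>ct/2). \tag{21}$$

Put $s=ct/2$. For $p<1$ and $i\ge0$, Chebyshev's inequality gives
$$\mathbb P(|X|>2^is)\le\mathbb P(|X|>s)^p\,\big(\sigma_X^2/(4^is^2)\big)^{1-p}.$$
Summing (21) over $t,2t,4t,\dots$ yields $\mathbb P(|U|\ge t)\le\frac12\mathbb P(|X|>s)^p$ for large $t$.

On the other hand, $|U|\ge|N|-|X|-|Z|$, and $N$ is independent of $(X,Z)$. So $\mathbb P(|U|\ge t)\ge\frac12\mathbb P(|N|>2t)$ for large $t$. This proves $\mathrm T(p)$ with $K=4/c$. ∎

*Proof of (c).* If either variable has regular tails, then $\mathrm T(p)$ implies $\mathrm T(2p)$, with $K$ replaced by $KL$. Also, $\mathrm T(p)$ always implies $\mathrm T(p')$ for $p'<p$. All these conditions are therefore equivalent, and (a) and (b) apply. ∎

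**Remark 2.** The optimal code needs one shared bit per sample and knowledge of the variances and powers only. Under the hypotheses of (a), and for $P_A\ge P_0$, neither further common randomness nor full knowledge of the distributions improves its worst-case cost.

## VI. Implications of the Main Result

We first apply the theorem to standard channels. Call a source-channel pair *eventually linear* if the linear code is minimax for all large $P_A$. Call it *never linear* if the linear code is minimax for no $P_A$.

**Theorem 4.** *Let $X$ satisfy the Assumption.*

*(i) Let $N$ be Gaussian with $\sigma_N>0$. The pair is eventually linear if*
$$\liminf_{t\to\infty}t^{-2}\log\mathbb P(|X|>t)>-\infty,$$
*and never linear otherwise.*

*(ii) If $N$ is bounded, the pair is eventually linear. If $X$ is bounded and $N$ is not, the pair is never linear.*

*(iii) Let $X$ and $N$ have densities proportional to $e^{-|x/s|^k}$ and $e^{-|x/s'|^{k'}}$, with $k,k'>0$. The pair is eventually linear if $k\le k'$, and never linear otherwise.*

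*Proof.* In each case one of the variables has regular tails, and the stated condition is equivalent to $\mathrm T(1)$. Apply Theorem 3(c). ∎

For example, (i) shows that every symmetric finite mixture of Gaussian densities is eventually linear on a Gaussian channel, however many modes it has. Part (ii) covers equiprobable pulse-amplitude sources with five or more levels.

In general the threshold in our proof depends on the source. For a large class it does not.

**Theorem 5.** *There is an absolute constant $\beta_0$ with the following property. If $N=0$, $X$ has a symmetric unimodal density, and $P_A\ge\beta_0P_T$, then the linear code is minimax.*

*Proof.* Let $Q$ be the increasing quantile function of $|X|$. For $0<s<1/2$, pair $a=Q(s+1/2)$ with $b=Q(s)$. The distribution function of $|X|$ is concave on $[0,\infty)$. Its value at $a/2$ is therefore at least $s/2+1/4\ge s$, and so $b\le a/2$.

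Apply Lemma 3 with $\rho=1/2$ and $n=\sigma_N=0$. No lower bound on $a$ is needed, and all constants are absolute. By Lemma 2, the measures $\pi^1_{a,b,0}$ are rigid when $c$ is below an absolute constant. Their average over $s$ has the law of $X$ as first marginal, and it has the right power by (3). Apply Lemma 1. ∎

**Remark 3.** Matching is not necessary, and the jammer can need its observation of the source. Let $X$ be uniform and $N=0$. Suppose that an independent jammer forms a saddle point with the linear code. Then $\mathbb E\{X\mid X+W\}=c(X+W)$, so $W$ is bounded and $\Phi_W$ is entire. By Theorem 1, $\Phi_W$ vanishes to order $\beta$ at each simple zero of $\Phi_X$, so $\beta$ is an integer. For every noninteger $\beta\ge\beta_0$, a saddle point with the linear code therefore exists, but only with a source-dependent jammer.

## VII. The Excluded Cases

Neither part of the Assumption can simply be removed.

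**Theorem 6.** *Let $N$ be any zero-mean noise of finite variance.*

*(i) If $X$ is bounded below and unbounded above, then the linear code is not minimax whenever $P_A+\sigma_N^2>P_T$.*

*(ii) If $X$ takes two values with equal probability, then the linear code is never minimax.*

*Proof.* Suppose that the linear code is minimax. Take the balanced rigid law of Remark 1, and put $U=X+W$.

(i) Let $X\ge-m$. Balance gives $cU=\mathbb E\{X\mid U\}\ge-m$. The variable $X-W$ has the same law as $U$, so
$$U=2X-(X-W)\le2X+m/c.$$
Conditioning on $U$ gives $(1-2c)U\le m/c$. Since $c<1/2$, both $X+W$ and $X-W$ are bounded above. So is their average $X$, a contradiction.

(ii) By scaling, take $X=\pm1$. We may assume that the law is invariant under $x\mapsto-x$, so that $W$ is independent of $X$. As in Remark 3, $\beta$ is an integer, and $\Phi_W(\omega)=\cos^\beta\omega$. Thus $W\in\beta+2\mathbb Z$, and the encoder $g(x)=x/2$ can be decoded without error. The left side of (2) is then $c(1-c)/4<1-c^2$, a contradiction. ∎

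**Remark 4.** Let $X$ and $N$ be centered unit exponential variables, and let $P_T=P_A=1$. The matching condition holds with $Z$ an independent copy of $X$, yet Theorem 6(i) shows that the linear code is not minimax. Theorems 5 and 6 of [3] therefore require additional hypotheses.

## VIII. Discussion

The principle proposed in [3], that an optimal jammer forces the code to be linear, holds far beyond the matched pairs once the jammer uses its observation of the source. For symmetric source densities, with a source or noise of regular tails, we have determined exactly which pairs obey it under strong jamming. The only obstruction is channel noise whose tail is too heavy for the source.

Several questions remain open. Lemma 2 uses compactness, so we have no numerical value for $P_0$ or $\beta_0$. We have not determined the value of the game below the threshold, or when the linear code is not minimax. When neither variable has regular tails, there is a gap between the necessary conditions $\mathrm T(p)$, $p<1$, and the sufficient condition $\mathrm T(7)$. Finally, Theorem 6 shows that asymmetric sources meet further obstructions. Their classification, and that of vector sources, is left for future work.
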